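# How fast can an integrate-and-fire neuron fire, given its input correlograms? Sharp asymptotics for many weak inputs with non-negative correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

Paired recordings give the rates and correlograms of a neuronal population, but not its full statistics. Here we ask how fast a leaky integrate-and-fire (LIF) neuron, with instantaneous synapses and no refractory period, can be driven by $N$ spike trains with given exponential correlograms. We work with many weak synapses and correlation coefficients of order $1/N$, where the input is usually replaced by a Gaussian current. We solve the problem to leading order when the Fano factors are at least one, the correlations within each population are non-negative, and excitation is uncorrelated with inhibition. The correlograms enter through a single voltage $\Lambda$, which depends logarithmically on the correlation time and the total input rate. If $\Lambda$ stays away from zero, the largest output rate is an explicit variational function of $\Lambda$. At fixed input variance and correlation time, this rate grows as a constant times $\ln N$, and we find the constant. For flat correlograms, the largest rate is reached asymptotically by Poisson trains of which every two are exactly independent.

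## 1 Introduction

Much of what is known about the joint activity of cortical neurons comes from recordings of pairs. A target neuron, however, sums thousands of spike trains. To interpret a correlogram one therefore needs to know how strongly it constrains the response to that sum.

Moreno-Bote, Renart and Parga (2007), extending Moreno et al. (2002), studied a LIF neuron whose afferents have exponential auto- and cross-correlograms. They reduced the second-order statistics of the current to a white noise variance $\sigma_w^2$, a correlation magnitude $\alpha$ and a correlation time $\tau_c$. They then computed the output rate for a Gaussian current with these parameters. The theory for colored Gaussian currents has since been developed much further (e.g. Schwalger et al., 2015; van Vreeswijk and Farkhooi, 2019). As a heuristic condition for the Gaussian replacement, they proposed

$$\frac{JF}{\Theta-H}\,(1+fN\rho)\ll 1. \tag{1}$$

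Here $J$ is the synaptic weight, $F$ the Fano factor, $fN$ the number of correlated afferents, $\rho$ their correlation coefficient, and $\Theta-H$ the distance from reset to threshold.

Kuhn et al. (2003) showed that two ensembles with equal pairwise correlations can produce very different rates. Their ensembles contain large synchronous events and violate (1). It is also known that pairwise independence does not imply a central limit theorem (Janson, 1988). Neither result tells us how far the rate can move when (1) holds.

This is the question addressed here: what is the largest output rate compatible with the correlograms? After defining the model (Sec. 2), we proceed in three steps. First, we bound the height of the voltage peaks that the correlograms allow (Sec. 3). Second, we find the most efficient way of converting peaks into output spikes (Sec. 4). Third, for non-negative correlations within the populations and none between them, we construct trains that have exactly the prescribed correlograms and reach the resulting bound (Sec. 5). The formulas are collected in Sec. 6 and discussed in Sec. 7. The longer proofs are in the appendices.

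The logarithm in our results comes from the maximal inequality of Rademacher (1922) and Menchoff (1923). Its coefficient $1/\pi$ is familiar from factorizations of the partial-sum matrix (Mathias, 1993; see Henzinger et al., 2025, for the Fourier method and sharper bounds). The closest construction is that of Narayanan (2018), who found pairwise independent random walks with maximum of order $\sqrt n\ln n$. From it we borrow a randomly rotated $1/t$ profile and the removal of residual correlations by mixing. Our contribution is the solution of the extremal problem for a neuron with leak and reset, its dependence on $\alpha$ and $\tau_c$, and its realization by stationary spike trains.

## 2 Model

Time is measured in units of the membrane time constant $\tau_m$, except in Sec. 6. The membrane potential obeys

$$\dot V=-V+I(t),\qquad I(t)=I_0+\sum_{i=1}^N w_i\sum_k\delta(t-t_i^k). \tag{2}$$

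There are $N_E$ excitatory trains with $w_i=J_E>0$ and $N_I$ inhibitory trains with $w_i=-J_I<0$. The constant $I_0$ may be zero. The neuron starts at $V(0)=H$. Whenever $V$ reaches or passes $\Theta>H$, it fires and is reset at once to $H$. Paths are right-continuous, so $V<\Theta$ at all times. We write

$$\mu=\langle I\rangle,\qquad \Delta=\Theta-H,\qquad h=H-\mu,\qquad J=\max(J_E,J_I).$$

Brackets denote expectations, $\|Y\|=\langle|Y|^2\rangle^{1/2}$, and $y_+=\max(y,0)$.

If $N_{out}(t)$ is the number of output spikes in $(0,t]$, the output rate is

$$\nu_{out}=\limsup_{t\to\infty}\langle N_{out}(t)\rangle/t .$$

All our lower bounds also hold for the lower limit. A constant current $\mu$ gives the rate $\nu_{det}=1/\ln\frac{\mu-H}{\mu-\Theta}$ if $\mu>\Theta$, and $\nu_{det}=0$ otherwise.

## 3 Second-order statistics and the height of voltage peaks

### 3.1 Auto- and cross-correlograms

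We use the input statistics of Moreno-Bote et al. (2007). A train $i$ in population $p=E,I$ has rate $\nu_p$ and Fano factor $F_p$. The correlograms are

$$C_{ij}(t)=\nu_p\,\delta_{ij}\,\delta(t)+\Gamma_{ij}\,\mathcal E(t),\qquad \mathcal E(t)=\frac{e^{-|t|/\tau_c}}{2\tau_c}, \tag{3}$$

with $\Gamma_{ii}=\nu_p(F_p-1)$. For $i\ne j$ in populations $p$ and $q$, the coefficient $\Gamma_{ij}$ is $\rho_{pq}\sqrt{\nu_p\nu_qF_pF_q}$ if the pair is correlated, and zero otherwise. The correlated pairs are those inside a group of $f_{pp}N_p$ trains of population $p$, and those joining a group of $f_{EI}N_E$ excitatory trains to a group of $f_{IE}N_I$ inhibitory trains.

The current has correlation function $\sigma_w^2[\delta(t)+\alpha\mathcal E(t)]$, where

$$\sigma_w^2=\sum_pJ_p^2N_p\nu_p,\qquad \alpha\sigma_w^2=\sum_{i,j}w_iw_j\Gamma_{ij}.$$

We put $\sigma_{eff}^2=(1+\alpha)\sigma_w^2$.

An *ensemble* is any jointly stationary family of spike trains with these rates and correlograms. By (3), almost surely no two of its spikes coincide. Let $\nu_{max}$ and $\nu_{min}$ be the supremum and infimum of $\nu_{out}$ over all ensembles. We consider only parameters for which an ensemble exists.

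### 3.2 The limit of many weak inputs

Throughout, we assume the following.

**(A)** $N\to\infty$ and $J\to0$. The quantities $\Theta$, $H$, $\mu$, $\nu_p>0$, $F_p$ and $N\rho_{pq}$ are fixed. The fractions $N_p/N$ and $f_{pq}$ have positive limits. The time $\tau_c>0$ may depend on $N$ in any way.

Then the left side of (1) tends to zero, $\alpha$ is bounded, and $\sigma_w$ is of order $J\sqrt N$. For the constructions we also need

**(P)** $F_E,F_I\ge1$, $\ \rho_{EE},\rho_{II}\ge0$ and $\rho_{EI}=0$.

The worked example in Sec. 3.6 of Moreno-Bote et al. (2007) satisfies (P).

Constants $C$ and $O(\cdot)$ may depend on the fixed quantities, and on auxiliary parameters chosen before $N\to\infty$. They never depend on $N$, $\tau_c$ or the ensemble.

### 3.3 The peak scale

Define the centered charge and the centered free potential by

$$X(t)=\int_0^t(I(s)-\mu)\,ds,\qquad u(t)=\int_{-\infty}^te^{-(t-s)}(I(s)-\mu)\,ds .$$

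Let $R=N_E\nu_E+N_I\nu_I$ be the total input rate, and let $\tau_*=R^{-1/2}$. Let $\bar\tau$ be the point of $[\tau_*,1]$ nearest to $\tau_c$. The *peak scale* is

$$\Lambda=\frac1\pi\left[\sigma_{eff}\ln\frac1{\bar\tau}+\sigma_w\ln\frac{\bar\tau}{\tau_*}\right]. \tag{4}$$

Intuitively, the correlograms fix the power in each Fourier mode of $u$ but not the relations between phases. When the phases align, amplitudes add instead of variances. The amplitude at frequency $\omega$ is about $\sigma_{eff}/\omega$ below $1/\tau_c$, and $\sigma_w/\omega$ above it. The sum stops near $1/\tau_*$, because a sharper peak would require a negative presynaptic rate. The precise statement is proved in Appendix A.

**Lemma 1.** *Fix $0<b\le1$.*

*(a) Any trains with the given rates and the correlograms (3) satisfy*
$$\Big\|\sup_{0\le t\le b}u_+(t)\Big\|\le\sqrt b\,\Lambda+O(\sigma_w).$$

*(b) The term $\sqrt b\,\Lambda$ can be dropped if, in addition,*
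$$\langle (X(t)-X(s))^4\rangle\le C\left[\sigma_w^4(t-s)^2+J^2\sigma_w^2|t-s|\right]. \tag{5}$$

## 4 Transforming the firing problem into a problem about peaks

### 4.1 The cost of a firing pattern

Lemma 1 says that the squared heights of the peaks add up to at most about $\Lambda^2$ per unit time. Suppose that peaks arrive with period $T$ and that each is to produce $m$ output spikes. The height they need is

$$A(m,T)=\left[h+\frac{m\Delta}{1-e^{-T}}\right]_+ .$$

This pattern has rate $m/T$ and costs $A^2/T$ per unit time. Allowing mixtures of patterns, we define, for $\Lambda>0$,

$$\Phi(\Lambda)=\sup\left\{\Big\langle\frac mT\Big\rangle:\ \Big\langle\frac{A(m,T)^2}{T}\Big\rangle\le\Lambda^2\right\}. \tag{6}$$

The supremum is over finitely supported laws of an integer $m\ge1$ and a time $T>0$. We also put

$$\kappa=\max_{T>0}\frac{1-e^{-T}}{\sqrt T}\approx0.638 .$$

The maximum is at $T_0\approx1.256$, the positive root of $e^T=1+2T$. The following properties are proved in Appendix B.

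**Lemma 2.**

*(a) $\Phi$ is continuous, strictly increasing, and concave as a function of $\Lambda^2$.*

*(b) $\kappa\Lambda-|h|-\Delta\le\Delta\,\Phi(\Lambda)\le\kappa\Lambda+|h|$.*

*(c) $\Phi(\Lambda)\to\nu_{det}$ as $\Lambda\to0$.*

*(d) If $H\le\mu<\Theta$ and $0<\nu\le0.4$, then $\Phi(\Lambda)=\nu$ at*
$$\Lambda=\sqrt\nu\left(\Theta-\mu+\frac{\Delta}{e^{1/\nu}-1}\right).$$

To connect $\Phi$ with the neuron, consider the accumulated effect of the resets,

$$D(t)=\mu+u(t)-V(t).$$

Between output spikes, $\dot D=-D$. At each output spike, $D$ jumps by an amount in $[\Delta,\Delta+J]$. At time zero and just after each output spike, $D=u-h$.

### 4.2 Spikes require peaks

The next lemma shows that irregular firing patterns are no cheaper than mixtures of periodic ones.

**Lemma 3.** *If an ensemble satisfies $\|\sup_{[0,b]}u_+\|\le\sqrt b\,\Lambda'$ with $\Lambda'>0$, then*

$$\nu_{out}\le\Phi\!\left(e^b\Lambda'+(e^b-1)|h|\sqrt{\nu_{out}}\right). \tag{7}$$

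*Proof.* The rate is finite, since each output interval either contains an input spike or has a fixed positive length. With $t_k$ the output spike times, put

$$x(t)=\Delta e^{-t}+\Delta\sum_{t_k\le t}e^{-(t-t_k)}\ \le\ D(t)+(\Delta+|D(0)|)e^{-t}.$$

Let $m_j$ be the number of output spikes in the window $(jb,(j+1)b]$. Let $M_j$ be the supremum of $u_+$ in that window, plus $(\Delta+|D(0)|)e^{-jb}$.

Consider a window with $m_j\ge1$, and put $y=e^b(M_j-h)$. Just after its last spike, $x\le M_j-h$. Hence, just after a spike that is followed by $i$ more in the window, we have $\Delta<x\le y-i\Delta$. At that spike, $\ln x$ jumps by

$$\ln\frac{x}{x-\Delta}\ge\ln\frac{y-i\Delta}{y-(i+1)\Delta}.$$

The jumps in the window therefore add up to at least $T_j=\ln\frac{y}{y-m_j\Delta}$. With this definition,

$$A(m_j,T_j)=(h+y)_+\le e^bM_j+(e^b-1)|h|. \tag{8}$$

Between spikes, $\ln x$ falls at unit speed. If $t$ is a multiple of $b$, summing over the non-empty windows in $(0,t]$ gives

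$$\sum_jT_j\le t+\ln\frac{x(t)}{\Delta}\le t+\ln(1+N_{out}(t)). \tag{9}$$

Let $\Lambda''$ be the argument of $\Phi$ in (7). By concavity there are $\gamma,\lambda\ge0$ such that $\Phi(z)\le\gamma+\lambda z^2$ for all $z>0$, with equality at $\Lambda''$. By (6), $m\le\gamma T+\lambda A(m,T)^2$ for every $(m,T)$. Thus

$$N_{out}(t)\le\gamma\sum_jT_j+\lambda\sum_jA(m_j,T_j)^2 .$$

There are at most $N_{out}(t)$ non-empty windows. Hence (8) and Minkowski's inequality give $\limsup_t t^{-1}\langle\sum_jA(m_j,T_j)^2\rangle\le\Lambda''^2$. Together with (9), this yields $\nu_{out}\le\gamma+\lambda\Lambda''^2=\Phi(\Lambda'')$. ∎

### 4.3 Peaks produce spikes

**Lemma 4.** *Let $0\le s_0\le s_1<\dots<s_n$, with $s_{j+1}-s_j\ge T$ for $j\ge1$. Suppose that*

$$u(s_j)\ge h+\frac{m(\Delta+J)}{1-e^{-T}},\qquad j=1,\dots,n. \tag{10}$$

*Then the neuron fires at least $nm-1-D_+(s_0)/\Delta$ times in $(s_0,s_n]$.*

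*Proof.* Place $\lceil D_+(s_0)/\Delta\rceil$ fictitious spikes at $s_0$, and count them together with the real spikes after $s_0$. For $t\ge s_0$, $D(t)$ is at most $(\Delta+J)\sum_{t_k\le t} e^{-(t-t_k)}$, summed over these spikes.

Suppose that $j$ is the first index for which fewer than $jm$ spikes have occurred by time $s_j$. For $i<j$, the $i$-th group of $m$ spikes occurred by time $s_i$. Therefore

$$D(s_j)\le(\Delta+J)\Big(m-1+m\sum_{i\ge1}e^{-iT}\Big)=(\Delta+J)\Big(\frac{m}{1-e^{-T}}-1\Big).$$

By (10), $V(s_j)\ge\mu+h+\Delta=\Theta$, which is impossible. ∎

The boundary term is easy to control, because $D_+(t)\le|h|+\sup_{0\le s\le t}e^{-(t-s)}u_+(s)$. Applying Lemma 1 on windows of unit length gives

$$\langle D_+(t)\rangle\le C(1+\Lambda+\sigma_w). \tag{11}$$

Here $C$ depends only on the fixed quantities in (A). Under (5), the term $\Lambda$ can be dropped.

## 5 The largest output firing rate

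### 5.1 Upper bound for correlations of either sign

**Theorem 1.** *Assume (A). Suppose that $\Lambda$ stays away from zero and that $\sigma_w/\Lambda\to0$. Then*
$$\nu_{max}\le(1+o(1))\,\Phi(\Lambda).$$

The condition $\sigma_w/\Lambda\to0$ is automatic if $\alpha$ stays away from $-1$, or if $\tau_c$ is fixed.

*Proof.* Passing to a subsequence, let $\Lambda\to\Lambda_\infty\in(0,\infty]$. Fix $b\le1$. By Lemma 1, (7) holds with $\Lambda'=\Lambda+O(\sigma_w)$. Lemma 2(b) then gives $\nu_{out}\le C(1+\Lambda')$, with $C$ independent of $b$.

Insert this bound into the right side of (7). If $\Lambda_\infty<\infty$, we get $\limsup\nu_{max}\le\Phi(e^b\Lambda_\infty+Cb)$. If $\Lambda_\infty=\infty$, we get $\nu_{max}\le(e^b+o(1))\kappa\Lambda/\Delta$. Now let $b\to0$ and use Lemma 2. ∎

If instead $\Lambda\to0$ and $\sigma_w\to0$, the same argument and Lemma 2(c) give

$$\limsup\nu_{max}\le\nu_{det}. \tag{12}$$

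### 5.2 Ensembles that reach the bound

**Theorem 2.** *Assume (A) and (P), and suppose that $\Lambda$ stays away from zero. Then*

$$\nu_{max}=(1+o(1))\,\Phi(\Lambda). \tag{13}$$

*This remains true if only ergodic ensembles are allowed. When $F_E=F_I=1$ and all $\rho_{pq}=0$, it remains true if the trains must also be pairwise independent Poisson processes.*

The proof rests on the fact that peaks can be scheduled without leaving any trace in the correlograms. This is shown in Appendices C and D.

**Lemma 5.** *Assume (A) and (P). Fix $\epsilon>0$, a sufficiently small $b>0$, and an integer $B$. Fix a random vector of amplitudes $(a_1,\dots,a_B)$, taking finitely many non-negative values, with $\langle a_\beta^2\rangle=1$ for every $\beta$. For large $N$ there is an ergodic ensemble with the following properties.*

1. *Time is divided, from a random origin, into blocks of $B$ bins of length $b$. Each block carries an independent copy of the amplitudes.*
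2. *Conditionally on the origin, the trains still have the prescribed rates and correlograms.*
3. *With probability tending to one, every bin of a given block with amplitude $a>0$ contains a time $s$ at which $u(s)\ge(1-\epsilon)\,a\sqrt b\,\Lambda$. This probability is the same for all blocks.*

*When $F_E=F_I=1$ and all $\rho_{pq}=0$, the trains can be taken to be pairwise independent Poisson processes.*

*Proof of Theorem 2.* Under (P) we have $\alpha\ge0$, so Theorem 1 applies. For the lower bound, let again $\Lambda\to\Lambda_\infty$, and fix small $\epsilon$ and $b$. We choose a law of patterns $(m,T)$, each with a period of $\ell=\lceil T/b\rceil+1$ bins and an amplitude $a$.

If $\Lambda_\infty<\infty$, take a law that is admissible in (6) at $(1-2\epsilon)\Lambda_\infty$ and within $\epsilon$ of the supremum. Choose $\delta>0$ such that $\langle(A+\delta)^2/T\rangle\le(1-\epsilon)^2\Lambda_\infty^2$, and put

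$$a=\frac{A+\delta}{\langle(A+\delta)^2/\ell\rangle^{1/2}} .$$

Since $\ell b\ge T$, we have $(1-\epsilon)a\sqrt b\,\Lambda\ge A+\delta-o(1)$.

If $\Lambda_\infty=\infty$, take the single pattern

$$T=T_0,\qquad m=\lfloor(1-2\epsilon)\kappa\Lambda T_0/\Delta\rfloor,\qquad a=\sqrt\ell .$$

Then $(1-\epsilon)a\sqrt b\,\Lambda\ge(1-\epsilon)\sqrt{T_0}\,\Lambda$, while the right side of (10) is $(1-2\epsilon+o(1))\sqrt{T_0}\,\Lambda$.

In both cases $\langle a^2/\ell\rangle=1$, and for large $N$ the peaks of Lemma 5 satisfy (10).

Let $B$ be a multiple of all the periods $\ell$. In each block, draw a pattern and a uniform residue class modulo $\ell$. Give amplitude $a$ to the bins in that class, and amplitude zero to the others. Every bin then has mean square amplitude one, so Lemma 5 applies.

With probability tending to one, a block contains $B/\ell$ peaks that satisfy (10) and are at least $(\ell-1)b\ge T$ apart. Lemma 4 and (11), applied conditionally on the origin, give

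$$\nu_{out}\ge(1-o(1))\Big\langle\frac{m}{T+2b}\Big\rangle-\frac{C(1+\Lambda)}{Bb},$$

with $C$ independent of $B$. Divide by $\Phi(\Lambda)$, and let in turn $N\to\infty$, $B\to\infty$, $b\to0$ and $\epsilon\to0$. By Lemma 2, the right side tends to one. ∎

### 5.3 When the correlograms determine the rate

**Theorem 3.** *Assume (A) and (P), with $\sigma_w$ bounded.*

*(a) $\nu_{min}$ stays bounded. If $\Lambda$ is bounded, then $\nu_{min}\to\nu_{det}$.*

*(b) $\nu_{max}-\nu_{min}\to0$ if and only if $\sigma_w\ln N\to0$.*

*(c) For Poisson trains of which every four are independent, $\nu_{out}$ stays bounded, and it tends to $\nu_{det}$ if $\sigma_w\to0$.*

*Proof.* The trains in (c) satisfy (5), because their moments up to order four are those of independent Poisson trains. The reference ensemble of Appendix C.1 also satisfies (5). For both, Lemma 3 applies with $\Lambda'=O(\sigma_w)$. Their rates are therefore bounded and, as in (12), at most $\nu_{det}+o(1)$ if $\sigma_w\to0$.

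For the matching lower bound, consider any ensembles for which $\sigma_w\to0$ and $\langle D_+\rangle$ is bounded. We may assume $\nu_{det}>0$. Take $m=1$ and $T>1/\nu_{det}$. The right side of (10) tends to a negative constant, while $\|u(t)\|\to0$. So (10) holds at the times $s_0+T,\dots,s_0+nT$ with probability tending to one. Lemma 4 gives $\nu_{out}\ge(n-C-o(1))/(nT)$ for every fixed $n$. Hence $\nu_{out}\ge\nu_{det}-o(1)$.

Under (P), $\Lambda$ is of order $\sigma_w\ln N$. With (11), the two bounds prove (a) and (c).

If $\Lambda\to0$, then (a) and (12) show that $\nu_{max}-\nu_{min}\to0$. Otherwise $\Lambda\to\Lambda_\infty>0$ along a subsequence. By Theorem 2, $\nu_{max}$ then tends to $\Phi(\Lambda_\infty)>\nu_{det}$ or to infinity. By (a), the difference does not vanish. ∎

## 6 Summary of the analytical results

In physical units, $\tau_*=\sqrt{\tau_m/R}$, the time $\bar\tau$ is the point of $[\tau_*,\tau_m]$ nearest to $\tau_c$, and

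$$\Lambda=\frac{\sqrt{\tau_m}}{\pi}\left[\sigma_{eff}\ln\frac{\tau_m}{\bar\tau}+\sigma_w\ln\frac{\bar\tau}{\tau_*}\right].$$

Table 1 lists the explicit cases of Theorems 2 and 3.

| Regime | Largest rate, to leading order |
|---|---|
| $\Lambda\to0$ | $\nu_{det}$, the limit for every ensemble |
| $\Lambda$ fixed, $H\le\mu\tau_m<\Theta$ | the root $\nu$ of $\Lambda=\sqrt{\nu\tau_m}\Big(\Theta-\mu\tau_m+\dfrac{\Theta-H}{e^{1/(\nu\tau_m)}-1}\Big)$, provided $\nu\tau_m\le0.4$ |
| $\Lambda\to\infty$ | $\dfrac{\kappa\Lambda}{(\Theta-H)\tau_m}$ |
| $\sigma_w$ and $\tau_c$ fixed | $\dfrac{\kappa}{2\pi}\,\dfrac{\sigma_w\ln N}{(\Theta-H)\sqrt{\tau_m}}$, with $\dfrac\kappa{2\pi}\approx0.102$ |
| $\sigma_w$ fixed, $\tau_c=\tau_mN^{-z}$, $0\le z\le\frac12$ | $\dfrac{\kappa}{\pi}\,\dfrac{[z\,\sigma_{eff}+(\frac12-z)\,\sigma_w]\ln N}{(\Theta-H)\sqrt{\tau_m}}$ |

**Table 1.** The largest output rate compatible with the correlograms, under (A) and (P).

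## 7 Discussion

Under (A) and (P), we have determined the leading behavior of the largest rate that exponential input correlograms allow. Three consequences stand out.

- **Condition (1) does not guarantee the Gaussian rate.** In the usual diffusion limit, with $\sigma_w$, $\alpha$ and $\tau_c$ fixed, the Gaussian rate does not depend on $N$. The largest compatible rate diverges as $\ln N$.

- **Paired recordings cannot in general exclude the discrepancy.** For flat correlograms, it is produced by trains that are, two at a time, exactly independent Poisson processes. Independence of every four of these trains removes the divergence.

- **The correlation time acts between $\tau_*$ and $\tau_m$.** Timescales above $\tau_c$ contribute to $\Lambda$ with weight $\sigma_{eff}$, and those below it with weight $\sigma_w$. For 12,000 afferents firing at 5 Hz and $\tau_m=20$ ms, this range runs from about 0.6 ms to 20 ms.

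The extremal ensembles are engineered, and we do not suggest that cortex produces them. They measure how much of a Gaussian prediction rests on assumptions about higher-order statistics. Our error terms decay only logarithmically, so Table 1 should not be read as a numerical prediction at cortical values of $N$.

For $F_p<1$, negative correlation coefficients, or $\rho_{EI}\ne0$, we have proved only the upper bound of Theorem 1. We have not treated synaptic filters, which we expect to cut off the logarithm at the synaptic time constant. Nor have we treated a refractory period. During it the neuron discards its input, so Lemmas 3 and 4 would need to be replaced.

# Appendices

## A The maximal inequality

Let $K$ be odd and let $\zeta=e^{2\pi i/K}$. The index $k$ runs over $0<|k|<K/2$. Put

$$\omega_k=\frac1{K|1-\zeta^k|},\qquad K_1=\min\Big(\lfloor1/\tau_c\rfloor,\frac{K-1}2\Big).$$

Since $|1-\zeta^k|=2\sin(\pi|k|/K)$, we have $\omega_k\le1/(4|k|)$ and $\omega_k=1/(2\pi|k|)+O(1/K)$. Hence

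$$\sum_{|k|\le n}\omega_k=\frac1\pi\ln(1+n)+O(1),\qquad 0\le n<K/2. \tag{14}$$

*Reduction to a grid.* For $0\le t\le b$,

$$u(t)=e^{-t}u(0)+X(t)-\int_0^te^{-(t-s)}X(s)\,ds .$$

Both $\|u(0)\|$ and $\|X(s)\|$ are $O(\sigma_w)$, so it suffices to bound $\sup X_+$.

Divide $(0,b]$ into $K$ equal cells, with $K$ of order $\sqrt R$. Let $n_j$ be the total number of input spikes in cell $j$. Inside that cell, $X$ exceeds its initial value by at most

$$Jn_j+JRb/K\le J|n_j-Rb/K|+2JRb/K .$$

The last term is $O(\sigma_w)$. Since $\mathrm{Var}\,n_j=O(N/K)$, the maximum over $j$ of the first term has norm at most $J(\sum_j\mathrm{Var}\,n_j)^{1/2}=O(\sigma_w)$. It remains to bound $\max_j|X(jb/K)|$.

*Proof of (a).* Take $K$ odd. Let $Y_j$ be the increment of $X$ on cell $j$, and let $\hat Y_k=\sum_jY_j\zeta^{-jk}$. The sequence $\tilde X_j=X(jb/K)-(j/K)X(b)$ vanishes at $j=0$ and $j=K$. Fourier inversion gives

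$$\tilde X_j=\frac1K\sum_{l=1}^K\tilde X_l+\frac1K\sum_k\frac{\hat Y_k\,\zeta^{jk}}{1-\zeta^{-k}} .$$

Therefore

$$\Big\|\max_j|X(jb/K)|\Big\|\le\sum_k\omega_k\|\hat Y_k\|+O(\sigma_w). \tag{15}$$

Let $\chi_k$ equal $\zeta^{-jk}$ on cell $j$ and zero outside $(0,b]$. Then $\|\hat Y_k\|^2=\sigma_w^2(b+\alpha q_k)$, where

$$q_k=\iint\mathcal E(t-s)\,\chi_k(t)\overline{\chi_k(s)}\,dt\,ds\ge0 .$$

The total variation of $\chi_k$ is at most $2+2\pi|k|$, and $\int|t|\mathcal E(t)\,dt=\tau_c$. Hence $|b-q_k|\le(2+2\pi|k|)\tau_c$, which gives

$$\|\hat Y_k\|\le\sigma_{eff}\sqrt b+C\sigma_w\sqrt{|k|\tau_c}.$$

We use this for $|k|\le K_1$. Since $K_1\tau_c\le1$, the error terms contribute $O(\sigma_w)$ to (15).

For $|k|>K_1$ we use $\|\hat Y_k\|\le\sigma_w\sqrt b+C\sigma_wq_k$ and $\omega_k\le\tau_c/4$. Summing $q_k$ over all residues modulo $K$ leaves only pairs $t,s$ in the same cell, so

$$\sum_kq_k\le K\cdot K\cdot\frac{(b/K)^2}{2\tau_c}=\frac{b^2}{2\tau_c}.$$

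These errors also contribute $O(\sigma_w)$. Finally, $\ln(1+K_1)=\ln(1/\bar\tau)+O(1)$. By (14), the main terms add up to $\sqrt b\,\Lambda+O(\sigma_w)$. ∎

*Proof of (b).* This is the standard chaining argument. Take $K$ to be a power of two. For $|t-s|\ge b/K$, the right side of (5) is $O(\sigma_w^4(t-s)^2)$. The largest of the $2^l$ dyadic increments of length $b2^{-l}$ thus has $L^4$ norm $O(\sigma_w2^{-l/4})$. Each $X(jb/K)$ is a sum of at most one increment of each length. Summing over $l$ gives $O(\sigma_w)$. ∎

## B Properties of $\Phi$

*(b)* Since $m\Delta/(1-e^{-T})\le A+|h|$, we have $m\Delta/T\le\kappa A/\sqrt T+|h|$. The Cauchy–Schwarz inequality gives the upper bound. For the lower bound take $T=T_0$ and

$$m=\big\lfloor(\Lambda\sqrt{T_0}-h)(1-e^{-T_0})/\Delta\big\rfloor .$$

Then $m\Delta/T_0\ge\kappa\Lambda-|h|-\Delta$. If $m\ge1$ this pattern is admissible, and otherwise the bound is trivial.

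*(a)* Mixing two admissible laws shows concavity in $\Lambda^2$. A concave, non-decreasing and unbounded function on $(0,\infty)$ is continuous and strictly increasing.

*(c)* If $\nu_{det}>0$, the pattern $(1,1/\nu_{det})$ has zero cost. So $\Phi\ge\nu_{det}$ in all cases.

Now let $\gamma>\nu_{det}$, so that $A_0=A(1,1/\gamma)>0$. The function $x/(1-e^{-x})$ is increasing. Hence $m/T>\gamma$ implies $A(m,T)\ge\max(A_0,\,h+m\Delta)$, and therefore $m\le\lambda A^2$ for a constant $\lambda$ depending on $\gamma$. It follows that $\Phi(\Lambda)\le\gamma+\lambda\Lambda^2$.

*(d)* Choose voltage units with $\Delta=1$, and put $d=\Theta-\mu\in(0,1]$. A pattern with $m=1$ and rate $r=1/T$ costs

$$\psi(r)=r\,(d+n(r))^2,\qquad n(r)=\frac1{e^{1/r}-1}.$$

The derivative $n'(r)=T^2/(4\sinh^2(T/2))$ increases with $r$, so $\psi$ is convex. Its tangent at $\nu$ gives $r\le\gamma+\lambda\psi(r)$, with $\lambda=1/\psi'(\nu)$, $\gamma\ge0$, and equality at $r=\nu$.

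For $\nu\le0.4$ we have $n(\nu)\le0.09$ and $\nu n'(\nu)\le0.25$. Thus

$$\psi'(\nu)\le(d+0.09)(d+0.59)\le(d+1)^2/2 .$$

For $m\ge2$, this gives $m/A^2\le m/(d+m-1)^2\le2/(d+1)^2\le\lambda$. So every pattern satisfies $m/T\le\gamma+\lambda A^2/T$. Hence $\Phi(\sqrt{\psi(\nu)})=\nu$. ∎

## C Scheduling peaks without changing the correlograms

### C.1 A reference ensemble

We start from a Poisson cluster model of a standard kind (see Bäuerle and Grübel, 2005; Brette, 2009). Fix a large integer $L$. In population $p$, three kinds of events occur as independent Poisson processes.

- A *burst* puts $L$ spikes in one train. Its rate per train is $\nu_p(F_p-1)/(L(L-1))$.
- A *volley* puts one spike in each of $L$ distinct trains, chosen uniformly from the correlated group of size $g=f_{pp}N_p$. Its total rate is $g(g-1)\rho_{pp}F_p\nu_p/(L(L-1))$.
- A *single* puts one spike in one train, at the event time. The rate of singles in each train is chosen to bring its total rate to $\nu_p$. It equals $\nu_p-O(1/L)$, which is positive for large $L$.

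Each spike of a burst or volley follows its event after an independent exponential delay of mean $\tau_c$. The difference of two such delays has density $\mathcal E$, so the correlograms are exactly (3). An event carries charge at most $LJ$ in absolute value. The fourth cumulant of $X(t)-X(s)$ is thus at most $(LJ)^2$ times its variance, and (5) holds.

Call bursts and volleys *clusters*. We sort events into at most four types $c$: single or cluster, and excitatory or inhibitory. Types of rate zero are omitted. Type $c$ has a rate $r_c$ of order $N$, and a total charge $W_c$ equal to $\pm J_p$ or $\pm LJ_p$. Given its type, the trains and delays of an event form an independent mark. Direct summation gives

$$\sum_c r_cW_c^2=\sigma_{eff}^2,\qquad \sigma_1^2:=\sum_{c\ \mathrm{single}}r_cW_c^2=\sigma_w^2\Big(1-\frac\alpha{L-1}\Big).$$

We keep the number $n_c$ of events of each type in each bin, and the law of the marks. Only the positions of the events inside their bins are changed. If these positions remain uniform and pairwise independent given the counts, the rates and correlograms are unchanged.

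### C.2 The shape of a peak

Divide each bin into $K$ cells, where $K$ is now odd and $K\sim\sqrt N/\ln N$. Define $\zeta$, $\omega_k$ and $K_1$ as in Appendix A, with this $K$. Define unit vectors $v_k$, indexed by type, as follows.

- For $|k|\le K_1$, put $v_{k,c}=\sqrt{r_c}\,W_c/\sigma_{eff}$.
- For $|k|>K_1$, put $v_{k,c}=\sqrt{r_c}\,W_c/\sigma_1$ for singles and $v_{k,c}=0$ for clusters.

For $j,\theta\in\{1,\dots,K\}$, let

$$g_c(j)=\sum_k\omega_kv_{k,c}\zeta^{kj},\qquad P^\theta_{c,j}=\sqrt K\,[g_c(j-\theta)-g_c(j-\theta-1)],$$

where $g_c$ is real and has period $K$.

The vectors $(K^{-1/2}v_{k,c}\zeta^{kj})_{c,j}$ are orthonormal. The coefficient of $P^\theta$ on the $k$-th of them is $\zeta^{-k\theta}$ times a constant of modulus one. Hence $|P^\theta|^2=K-1$. For uniform $\theta$, the vector $P^\theta$ has mean zero, and its covariance is the orthogonal projection $Q$ onto their span.

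Put $\Lambda_1=\sum_c\sqrt{r_c}\,W_c\,g_c(0)$. By (14),

$$\Lambda_1=\sigma_{eff}\sum_{|k|\le K_1}\omega_k+\sigma_1\sum_{|k|>K_1}\omega_k\ \ge\ \frac{\sigma_1}{\sigma_w}\Lambda-O(\sigma_w\ln\ln N). \tag{16}$$

Under (P), $\Lambda\ge\sigma_w\ln R/(2\pi)$. We can therefore fix $L$ such that $\Lambda_1\ge(1-\epsilon/2)\Lambda$ for large $N$.

### C.3 Placing the events

Call a bin *regular* if $|n_c-r_cb|\le N^{2/3}$ for all $c$. This has probability tending to one. In the other bins, place the events independently and uniformly.

Consider a regular bin with amplitude $a$. Let $\Pi$ be the projection onto vectors whose $K$ entries sum to zero for each type. Note that $\Pi Q=Q$. Draw a uniform $\theta$ and an independent vector $\xi$ of independent fair signs, and put

$$Z=aP^\theta+(\Pi-Q)\xi .$$

Then $\langle Z\rangle=0$, $\langle ZZ^{\mathsf T}\rangle=\Pi+(a^2-1)Q$ and $|Z|=O(\sqrt K)$.

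Let $\mathcal L$ be the $K\times K$ matrix with $2$ on the diagonal and $-1$ at cyclically adjacent positions. The matrix

$$\Sigma_c=\frac{n_c}K\Pi-\frac14\mathcal L$$

is positive semidefinite for large $N$. Define real cell counts $x_{c,j}=n_c/K+(\Sigma_c^{1/2}Z_c)_j$, which sum to $n_c$.

We round them by triangular dither (see Wannamaker et al., 2000). Write a real number as $y=n+\vartheta$, with $n$ an integer and $|\vartheta|\le\frac12$. Round it to $n-1$, $n$ or $n+1$ with probabilities

$$\tfrac12(\tfrac12-\vartheta)^2,\qquad \tfrac34-\vartheta^2,\qquad \tfrac12(\tfrac12+\vartheta)^2 .$$

The error has mean zero and variance exactly $\frac14$, whatever $y$ is.

Apply this rule independently to the partial sums $x_{c,1}+\dots+x_{c,j}$, and call the errors $e_{c,j}$. Put $e_{c,0}=e_{c,K}$, which is an integer. Then the numbers

$$n_{c,j}=x_{c,j}+e_{c,j}-e_{c,j-1}$$

are integers with sum $n_c$. They are positive for large $N$, because they differ from $n_c/K$ by $O(\sqrt N)$, while $n_c/K$ is of order $\sqrt N\ln N$.

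Rounding adds $\mathcal L/4$ to the covariance of each type. With $\Sigma=\bigoplus_c\Sigma_c$, the covariance of the cell counts is thus

$$\bigoplus_c\frac{n_c}K\Pi\;+\;(a^2-1)\,\Sigma^{1/2}Q\,\Sigma^{1/2}.$$

The first term is the covariance for independent placement.

Assign the events to cells uniformly at random, subject to these counts. Place them independently and uniformly inside their cells. Each event is then uniform in the bin. Relative to the uniform law, two distinct events of types $c,c'$ have, on cells $j,l$, the joint density

$$K^2\,\frac{\langle n_{c,j}n_{c',l}\rangle-\delta_{cc'}\delta_{jl}\,n_c/K}{n_c(n_{c'}-\delta_{cc'})}=1+(a^2-1)\,\eta, \tag{17}$$

where

$$\eta=\frac{K^2\,(\Sigma^{1/2}Q\Sigma^{1/2})_{cj,c'l}}{n_c(n_{c'}-\delta_{cc'})}=O(K/N).$$

The function $\eta$ does not depend on $a$, and it integrates to zero in either position.

Draw the amplitudes independently of the counts. Given both, treat different bins independently. Given only the counts, two events in different bins are independent, because each is uniform whatever the amplitudes. Two events in the same bin are independent by (17), since $\langle a^2\rangle=1$. The rates and correlograms are therefore exact.

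The blocks of marked events are independent and identically distributed. A shift that is uniform over one block makes the ensemble stationary and ergodic. This proves properties 1 and 2 of Lemma 5.

### C.4 The height of the peaks

Consider a bin $(t_0,t_0+b]$ with amplitude $a$, and let $s=t_0+\theta b/K$. We show that

$$u(s)=a\sqrt b\,\Lambda_1+O_P(\sigma_w), \tag{18}$$

where $O_P(\sigma_w)$ denotes a term whose ratio to $\sigma_w$ is bounded in probability. Since $\sigma_w/\Lambda\to0$, this gives property 3. We may assume that all $B$ bins of the block are regular.

An event of type $c$ at time $t$ makes a mean contribution to $u(s)$ equal to

$$\phi_c(t)=W_c\big\langle e^{-(s-t-\tau)}\,1_{\{t+\tau\le s\}}\big\rangle_\tau .$$

The delay $\tau$ is zero for singles and exponential for clusters. The value $u(s)$ is the sum of all actual contributions, minus $\sum_cr_c\int\phi_c$.

*Other blocks.* Later blocks contribute nothing. Earlier blocks are independent of $s$ and have the first two moments of the reference ensemble. Their centered contribution has variance at most $\sum_cr_cW_c^2=O(\sigma_w^2)$.

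*Bins of the same block.* Condition on the counts $n_c$, the amplitudes and the variables $\theta$ of all bins. A bin with parameters $a',\theta'$ makes a contribution with conditional mean

$$\sum_c\frac{n_c}b\int_{\rm bin}\phi_c\;+\;a'\sum_c\bar\phi_c\cdot\Sigma_c^{1/2}P_c^{\theta'}. \tag{19}$$

Here $\bar\phi_c$ is the vector of cell averages of $\phi_c$, and $|\bar\phi_c|^2\le KW_c^2$.

The conditional variance has three sources. The signs $\xi$ give at most $\sum_c(n_c/K)|\bar\phi_c|^2$, and the rounding gives at most $\sum_c|\bar\phi_c|^2$. The marks and the positions within cells give at most $\sum_cn_cW_c^2$. Each of these is $O(\sigma_w^2)$.

The first sum in (19) differs from $\sum_cr_c\int_{\rm bin}\phi_c$ by $O_P(J\sqrt N)=O_P(\sigma_w)$. For a bin other than the one containing $s$, the variable $\theta'$ is independent of $s$. Since $Q$ is a projection, the second sum then has mean square at most $\sum_c(n_c/K)|\bar\phi_c|^2=O(\sigma_w^2)$.

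*The bin containing $s$.* On vectors of zero sum, $\Sigma_c^{1/2}$ equals $\sqrt{r_cb/K}$ times the identity, up to a relative error $O(N^{-1/3})$ in operator norm. Making this replacement changes (19) by $O(N^{-1/3}\sqrt K\,\sigma_w)=o(\sigma_w)$. The second term of (19) becomes

$$a\sqrt b\sum_c\sqrt{r_c}\int_{\rm bin}\phi_c\,dG_c ,$$

where $G_c$ is piecewise linear with $G_c(s+jb/K)=g_c(j)$. Integration by parts gives

$$\frac1{W_c}\int_{\rm bin}\phi_c\,dG_c=\big\langle G_c(s-\tau)\,1_{\{\tau\le s-t_0\}}\big\rangle_\tau+O\Big(|G_c(t_0)|+\int_{\rm bin}|G_c|\Big).$$

By Parseval's identity, $K^{-1}\sum_jg_c(j)^2\le\sum_k\omega_k^2\le1$. Since $G_c(t_0)=g_c(-\theta)$ with $\theta$ uniform, the error term is $O_P(1)$.

For singles, the main term is exactly $g_c(0)$. For clusters, only the modes $|k|\le K_1$ are present, so $|G_c|\le K_1$ and $|G_c'|\le2K_1/b$. Averaged over $\theta$, the probability that $\tau>s-t_0$ is at most $\tau_c/b$. The main term therefore differs from $g_c(0)$ by at most $3K_1\tau_c/b\le3/b$ in mean absolute value.

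Summing over $c$ gives (18). ∎

## D Pairwise independent Poisson trains

It remains to prove the last sentence of Lemma 5. Let $F_E=F_I=1$ and all $\rho_{pq}=0$, so that there are only singles. Two changes to Appendix C are needed.

*Moving only isolated spikes.* Draw the number of spikes of each train in each bin as independent Poisson variables. Apply the placement of Appendix C.3 only to spikes that are alone in their train and bin. Place all other spikes independently and uniformly.

The counts $n_c$ are now binomial, and the two types have rates $N_p\nu_pe^{-\nu_pb}$. Use these as the $r_c$, with $\sigma_1^2=\sum_cr_cW_c^2$ and $v_{k,c}=\sqrt{r_c}\,W_c/\sigma_1$ for all $k$. Since $\sigma_1/\sigma_w\to1$ as $b\to0$, uniformly in $N$, we again have $\Lambda_1\ge(1-\epsilon/2)\Lambda$ for small $b$ and large $N$.

The other spikes are independent across trains and independent of $s$. Their centered contribution to $u(s)$ is $O_P(\sigma_w)$, so (18) still holds.

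*Removing the remaining dependence.* Condition on all the counts in a block. By (17), the spike times of two trains $i,j$ have, relative to independent uniform placement, the joint density

$$\Big\langle\prod_\beta\big[1+(a_\beta^2-1)\eta_\beta\big]\Big\rangle=1+\varepsilon_{ij}.$$

The product is over the regular bins in which both trains have exactly one spike. The average is over the amplitudes.

The terms linear in $\eta$ vanish, because $\langle a_\beta^2\rangle=1$. Since $B$ is fixed,

$$\sup|\varepsilon_{ij}|\le C\Big(\frac KN\Big)^2\le\frac{C'}{N\ln^2N}. \tag{20}$$

Moreover, $\varepsilon_{ij}$ integrates to zero over the spike times of either train.

With probability $q=1/\ln N$, independently for each block, keep the counts but use the following placement instead. Choose a uniformly random maximal matching of the $N$ trains. A given pair is matched with probability $\pi_N\ge1/N$. Independently for each matched pair, draw its spike times with density

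$$1-\frac{1-q}{q\,\pi_N}\,\varepsilon_{ij}.$$

By (20), this density is positive for large $N$, and each train has the uniform law as its marginal. If one train is left unmatched, place its spikes independently and uniformly.

Under this second placement, two trains that are not matched to each other are independent. The overall density for any pair is therefore

$$(1-q)(1+\varepsilon_{ij})+q\Big(1-\pi_N\frac{1-q}{q\,\pi_N}\,\varepsilon_{ij}\Big)=1 .$$

Thus any two trains have independent Poisson counts and, given the counts, independent uniform spike times. They are independent Poisson processes, and they remain so after the common random shift.

A given block uses the first placement with probability tending to one. Earlier blocks entered the proof of (18) only through their first two moments, which are unchanged. Hence property 3 still holds. ∎
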